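# Peaceman–Rachford splitting method with random tree penalties for obstacle problems and image deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a smooth convex function plus a sum of closed convex functions of single coordinates. With a tuned scalar penalty, the Peaceman–Rachford splitting method (PRSM) needs order $\sqrt\kappa$ iterations per digit in the worst case, where $\kappa$ is the condition number. We replace the penalty parameter in the generalized PRSM of Sun and Liu by a tree-structured matrix that is redrawn at random restarts. If the Hessian of the smooth term lies between $Q$ and $\chi Q$ for a Stieltjes matrix $Q$ of order $n$, then, after a preprocessing of $Q$, the method needs $O(\sqrt\chi\log n)$ iterations per digit in mean square, regardless of $\kappa$ and of the nonsmooth terms. On periodic dyadic grids of any fixed dimension the penalty is explicit. There, box-constrained deblurring with a fixed ratio of blur radius to smoothing length costs $O(n\log^2n)$ operations per digit, and for fractional obstacle problems of order $s<1$ the iteration bound is independent of the mesh. On a two-dimensional model problem, we also show that every fixed tree penalty gives a worst-case rate that deteriorates algebraically with the mesh.

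**Keywords** Peaceman–Rachford splitting method · Obstacle problems · Image deblurring problems · Mesh independence · Low-stretch trees

**Mathematics subject classification** 90C25 · 65K15 · 68W20

## 1 Introduction

Obstacle problems, constrained image restoration and many sparse estimation problems take the form

$$\min\{\theta_1(x)+\theta_2(y)\mid x-y=0,\ x,y\in\mathcal R^n\},\qquad \theta_2(y)=\sum_{i=1}^n g_i(y_i),\tag{1}$$

where each $g_i:\mathcal R\to\mathcal R\cup\{+\infty\}$ is closed proper convex and $\theta_1$ is twice continuously differentiable. We assume that, for some matrix $Q\succ0$ and some $\chi\ge1$,

$$Q\preceq\nabla^2\theta_1(x)\preceq\chi Q,\qquad\forall x\in\mathcal R^n.\tag{2}$$

Our guiding example is the deblurring problem used by Sun and Liu [1]:

$$\min_{l\le x\le u}\ \frac12\|Ax-c\|^2+\frac{\mu^2}2\|Bx\|^2,\tag{3}$$

where $A$ is a blur, $B$ is the discrete gradient and $c$ is the observed image.

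The Peaceman–Rachford splitting method (PRSM) was introduced for elliptic equations [2]. For commuting linear operators, a cycle of parameters makes its iteration count logarithmic in the mesh size. Lions and Mercier [3] extended the method to nonlinear problems such as (1), but there the known bounds are much weaker. The best scalar penalty gives order $\sqrt\kappa$ iterations per digit, where $\kappa$ is the condition number of $\theta_1$, and this is tight in the worst case [4]. If a fixed scene in (3) is sampled with $N$ pixels per side, then $\mu$ and the blur radius, measured in pixels, grow like $N$, and so does $\sqrt\kappa$.

Building on the strictly contractive PRSM [5] and the generalized alternating direction method of multipliers (ADMM) [6], Sun and Liu [1] proposed a generalized PRSM with two relaxation factors and proximal terms, and proved its global convergence. Write the constraint in (1) as $W^{1/2}(x-y)=0$ with $W\succ0$, and rescale the multiplier by $W^{1/2}$. With a proximal matrix $G\succeq0$ in the first block only, their scheme becomes

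$$\begin{cases}
x^{+}=\operatorname{argmin}_{z}\left\{\theta_1(z)-\lambda^\top z+\frac12\|z-y\|_W^2+\frac12\|z-x\|_G^2\right\},\\
\lambda^{\frac12}=\lambda-rW(x^{+}-y),\\
y^{+}=\operatorname{argmin}_{z}\left\{\theta_2(z)+(\lambda^{\frac12})^\top z+\frac12\|\alpha x^{+}+(1-\alpha)y-z\|_W^2\right\},\\
\lambda^{+}=\lambda^{\frac12}-W\left[\alpha x^{+}+(1-\alpha)y-y^{+}\right].
\end{cases}\tag{4}$$

We allow any $r,\alpha$ with $\rho:=r+\alpha\in(0,2]$. For $G=0$, this includes the ADMM ($r=0,\alpha=1$) and the original PRSM ($r=\alpha=1$).

The choice of $W$ involves a conflict. Fast convergence calls for $W\approx Q$, but then the $y$-subproblem is as hard as (1). A diagonal $W$ makes that subproblem trivial, but leaves the ill-conditioning in place. We use matrices $W$ associated with trees, for which box-constrained $y$-subproblems are solved exactly in nearly linear time. In general no single tree approximates $Q$ well. However, a random tree can approximate both $Q$ and $Q^{-1}$ in expectation, and this suffices if the tree is occasionally redrawn.

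Let $x^*$ be the solution of (1). We measure the error by

$$\mathcal E(x)=(\nabla\theta_1(x)-\nabla\theta_1(x^*))^\top(x-x^*),$$

which is the squared energy norm of $x-x^*$ when $\theta_1$ is quadratic. By "$O(K)$ iterations per digit" we mean the bound

$$\mathbb E\,\mathcal E(x^k)\le K\Big(1-\frac1{K+2}\Big)^k\mathcal E(x^0),\qquad k\ge1.\tag{5}$$

For fixed $\rho$, our results are the following.

(I) Let $Q$ be a Stieltjes matrix, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. Then a suitable distribution of trees gives (5) with $K=O(\sqrt\chi\log n)$, for all $g_i$ and all $x^0$ (Theorem 3.2). The bound does not depend on the entries of $Q$. The distribution is computed once from $Q$.

(II) For Laplacian-type matrices on periodic dyadic grids of any fixed dimension, randomly shifted dyadic cubes suffice. For the Laplacian, $K=O(\sqrt\chi\log N)$. For a fixed fractional power $s<1$, $K=O(\sqrt\chi)$ (Theorem 4.1). Problem (3), with a normalized nonnegative blur of radius $O(\mu)$ and $1\le\mu\le N$, costs $O(n\log^2n)$ operations per digit (Corollary 4.1).

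(III) Redrawing is essential. On a two-dimensional model problem, with the proximal terms used in (I) and (II), every fixed tree penalty has a worst-case convergence factor of at least $1-90/\sqrt N$. For diagonal penalties the bound is $1-3/N$ (Theorem 4.2).

To our knowledge, (I) and (II) are the first logarithmic iteration bounds for a PRSM or ADMM on these nonsmooth problems. Fixed metrics are optimized in [4], and a mesh-uniform rate for an ADMM with smooth potentials is proved in [7]. Primal-dual active set methods show mesh-dependent iteration counts on obstacle problems [8]. The global multigrid estimates that we know [9–11] are polylogarithmic in two dimensions, but they rest on a discrete Sobolev inequality whose constant grows algebraically in three dimensions. For nonnegative quadratic programs with a Stieltjes matrix, Vladu [12] gives an interior point method with $\widetilde O(n^{1/3})$ iterations. Chen, Peng and Wang [13] solve one-sided problems on general graphs in nearly linear time by recursive preconditioning. Result (I) allows arbitrary $g_i$ and uses no recursion, but because of its preprocessing it does not improve their total running time on general graphs.

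Several ideas are borrowed. Tree preconditioners with auxiliary vertices appear in Gremban's thesis [14], and preconditioning of linear systems in expectation appears in [15]. Our passage from one low-stretch tree to a distribution follows Räcke [16], with the matrix multiplicative weights method of [17]. Averaging over shifted dyadic partitions is the cycle spinning of Coifman and Donoho [18]. Replacing an outer loop by a coin toss is familiar from [19].

Sect. 2 introduces tree penalties and proves their approximation property. Sect. 3 states the algorithm and proves its convergence. Sect. 4 treats grids, image deblurring and the lower bound, and Sect. 5 concludes.

## 2 Preliminaries

In this section, we define the penalty matrices, solve the associated subproblem, and construct the distribution needed for (I). We write $\|x\|_W^2=x^\top Wx$, and $\mathbf 1_C$ denotes the indicator vector of a set $C$. Operation counts refer to exact real arithmetic.

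By (2), the solution $x^*$ exists and is unique. With $\lambda^*=\nabla\theta_1(x^*)$, it satisfies $-\lambda^*\in\partial\theta_2(x^*)$. Moreover, $\nabla\theta_1(x)-\lambda^*=\bar H(x-x^*)$ for an averaged Hessian with $Q\preceq\bar H\preceq\chi Q$. Hence

$$\|x-x^*\|_Q^2\le\mathcal E(x),\qquad\|\nabla\theta_1(x)-\lambda^*\|_{Q^{-1}}^2\le\chi\,\mathcal E(x).\tag{6}$$

A family $\mathcal C$ of nonempty subsets of $\{1,\dots,n\}$ is *laminar* if any two members are nested or disjoint. It has fewer than $2n$ members and forms a forest under inclusion.

**Definition 2.1** A matrix $W$ is a *tree penalty* if

$$W^{-1}=\sum_{C\in\mathcal C}\gamma_C\mathbf 1_C\mathbf 1_C^\top,\qquad\gamma_C>0,$$

for a laminar family $\mathcal C$ that contains all singletons.

Positive diagonal matrices are tree penalties. The $y$-subproblem in (4) amounts to finding, for a given $v$, the unique pair $(y,\zeta)$ with

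$$y+W^{-1}\zeta=v,\qquad\zeta\in\partial\theta_2(y).\tag{7}$$

We call the $g_i$ *simple* if their proximal maps are explicitly given piecewise linear functions with $O(1)$ pieces. Examples are indicators of closed intervals, multiples of $|\cdot|$, and sums of the two. The next lemma is dynamic programming on a tree; a similar elimination is used in [13].

**Lemma 2.1** *Let $W$ be a tree penalty. Products with $W$ and $W^{-1}$ cost $O(n)$ operations. If the $g_i$ are simple, then (7) can be solved exactly in $O(n\log^2n)$ operations. If, in addition, the forest has $J+1$ levels and at most $2^d$ children per node, then $O(dn(J+1))$ operations suffice.*

*Proof* We define continuous nondecreasing functions $\phi_C$ from the leaves upward. For $C=\{i\}$, set

$$\phi_C(t)=\big(v_i+t-\operatorname{prox}_{\gamma_Cg_i}(v_i+t)\big)/\gamma_C.$$

For any other $C$, let $\psi_C$ be the sum of $\phi_{C'}$ over the children $C'$ of $C$, and define $\phi_C$ by

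$$\phi_C\big(\tau+\gamma_C\psi_C(\tau)\big)=\psi_C(\tau),\qquad\tau\in\mathcal R.\tag{8}$$

This is well defined because $\tau+\gamma_C\psi_C(\tau)$ is an increasing bijection of $\mathcal R$.

Now go downward. Put $t_C=0$ for each maximal $C$, and $t_{C'}=t_C-\gamma_C\phi_C(t_C)$ for each child $C'$ of $C$. For $C=\{i\}$, put

$$\zeta_i=\phi_C(t_C),\qquad y_i=v_i+t_C-\gamma_C\zeta_i.$$

Then $\zeta_i\in\partial g_i(y_i)$. By (8), $\phi_C(t_C)=\sum_{C'}\phi_{C'}(t_{C'})$, so induction gives $\phi_C(t_C)=\mathbf 1_C^\top\zeta$. Therefore $y_i=v_i-\sum_{C\ni i}\gamma_C\mathbf 1_C^\top\zeta$, which is (7).

A product with $W^{-1}$ takes one pass up and one pass down the forest. A product with $W$ is the case where every $g_i$ is the indicator of $\{0\}$. All $\phi_C$ are then affine, so the cost is $O(n)$.

For simple $g_i$, the function $\phi_C$ has $O(|C|)$ pieces, since (8) only shears the graph of $\psi_C$. Merging at most $2^d$ sorted lists of breakpoints and applying the shear costs $O(d|C|)$. Summing over the levels gives $O(dn(J+1))$.

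For a general forest, store the vertices of each graph, with its two end slopes, in a balanced search tree in which affine maps of the plane are applied lazily to subtrees. Inserting a vertex, adding an affine function on an interval, and applying the shear each cost $O(\log n)$. To form $\psi_C$, reuse the search tree of a largest child. For every other child $C'$, list the pieces of $\phi_{C'}$ and add them one by one, at cost $O(|C'|\log n)$. Each index belongs to at most $\log_2n$ such children, so the total is $O(n\log^2n)$. In the downward pass, the values for these children are read from their lists, and the value for the largest child follows by subtraction. □

We need the following known result.

**Lemma 2.2** ([20, 21]) *There is an absolute constant $C_0$ with the following property. For every metric $\varrho$ on $\{0,\dots,n\}$ and all weights $w_{ij}\ge0$, there is a tree $T$ on this vertex set whose path metric $d_T$, with edge lengths given by $\varrho$, satisfies*

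$$\sum_{i<j}w_{ij}d_T(i,j)\le C_0\ln(n+1)\sum_{i<j}w_{ij}\varrho(i,j).$$

*Such a tree can be found in polynomial time.*

Indeed, [20] gives a dominating tree metric with auxiliary vertices, and [21] removes these vertices at the cost of a factor 8. Shortening each edge to its $\varrho$-length then only decreases the left-hand side.

In the next two lemmas, $Q$ is a Stieltjes matrix with nonnegative row sums, and $\sigma=C_0\ln(n+1)+2$.

**Lemma 2.3** *For all $X,Y\succ0$ there is a tree penalty $W$ such that*

$$\operatorname{tr}(XW)+\operatorname{tr}(YW^{-1})\le\sigma\big(\operatorname{tr}(XQ)+\operatorname{tr}(YQ^{-1})\big).\tag{9}$$

*Proof* Let $e_1,\dots,e_n$ be the unit vectors and put $e_0=0$. For a pair $f=\{i,j\}$ with $0\le i<j\le n$, let $b_f=e_i-e_j$. Let $q_f=-Q_{ij}$ if $i\ge1$, and let $q_f$ be the $j$th row sum of $Q$ if $i=0$. Then $Q=\sum_fq_fb_fb_f^\top$. Here and below, $f$ runs over the pairs with $q_f>0$.

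Define a metric and positive weights by

$$\varrho(i,j)=\|e_i-e_j\|_X,\qquad w_f=q_f\|Q^{-1}b_f\|_Y.$$

They satisfy

$$\sum_fq_f\varrho(f)^2=\operatorname{tr}(XQ),\qquad\sum_f\frac{w_f^2}{q_f}=\operatorname{tr}(YQ^{-1}).\tag{10}$$

Take the tree $T$ of Lemma 2.2 and root it at $0$. For $i\ge1$, let $\pi(i)$ be the parent of $i$, and let $C_i$ consist of $i$ and its descendants. Set

$$l_i=\varrho(i,\pi(i)),\qquad h_i=\sum_fw_f\,|b_f^\top\mathbf 1_{C_i}|.$$

We have $h_i>0$ because $\mathbf 1_{C_i}^\top Q\mathbf 1_{C_i}>0$. The tree path joining the ends of $f$ uses the edge $\{i,\pi(i)\}$ exactly when $|b_f^\top\mathbf 1_{C_i}|=1$. Thus Lemma 2.2, (10) and the inequality $2w_f\varrho(f)\le q_f\varrho(f)^2+w_f^2/q_f$ give

$$2\sum_il_ih_i=2\sum_fw_fd_T(f)\le(\sigma-2)\big(\operatorname{tr}(XQ)+\operatorname{tr}(YQ^{-1})\big).\tag{11}$$

Since $(e_i-e_{\pi(i)})^\top\mathbf 1_{C_j}=\delta_{ij}$, the matrices

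$$L=\sum_i\frac{h_i}{l_i}(e_i-e_{\pi(i)})(e_i-e_{\pi(i)})^\top,\qquad L^{-1}=\sum_i\frac{l_i}{h_i}\mathbf 1_{C_i}\mathbf 1_{C_i}^\top$$

are inverse to each other. Clearly $\operatorname{tr}(XL)=\sum_il_ih_i$. The identity

$$\mathbf 1_{C_i}=Q^{-1}Q\mathbf 1_{C_i}=\sum_fq_f(b_f^\top\mathbf 1_{C_i})\,Q^{-1}b_f$$

shows that $\|\mathbf 1_{C_i}\|_Y\le h_i$. Hence also $\operatorname{tr}(YL^{-1})\le\sum_il_ih_i$.

Finally, let $D$ be the diagonal of $Q$ and set $W^{-1}=L^{-1}+D^{-1}$. Then $W$ is a tree penalty and $W\preceq L$. Diagonal dominance gives $Q\preceq2D$, so $D^{-1}\preceq2Q^{-1}$. Combining these facts with (11) proves (9). □

**Lemma 2.4** *There are tree penalties $W_1,\dots,W_m$, with $m=\lceil n\ln(2n)\rceil$, such that*

$$\frac1m\sum_{t=1}^mW_t\preceq8\sigma Q,\qquad\frac1m\sum_{t=1}^mW_t^{-1}\preceq8\sigma Q^{-1}.$$

*Proof* For a tree penalty $W$, define the block diagonal matrix

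$$Z(W)=\operatorname{diag}\big(Q^{-1/2}WQ^{-1/2},\ Q^{1/2}W^{-1}Q^{1/2}\big).$$

Given $U=\operatorname{diag}(U_1,U_2)\succ0$, apply Lemma 2.3 with $X=Q^{-1/2}U_1Q^{-1/2}$ and $Y=Q^{1/2}U_2Q^{1/2}$. It yields $W$ with $\operatorname{tr}(UZ(W))\le\sigma\operatorname{tr}U$.

Set $\eta=1/(4n\sigma)$ and $S_0=0$. Given $S_t$, let $W_{t+1}$ be the penalty obtained from

$$U=\frac{\exp S_t}{\operatorname{tr}\exp S_t}+\frac{I}{2n},$$

and put $Z=Z(W_{t+1})$ and $S_{t+1}=S_t+\eta Z$. Since $\operatorname{tr}U=2$, we have

$$\operatorname{tr}(Z\exp S_t)\le2\sigma\operatorname{tr}\exp S_t,\qquad\operatorname{tr}Z\le4n\sigma.$$

The second inequality gives $0\preceq\eta Z\preceq I$, and so $\exp(\eta Z)\preceq I+2\eta Z$. By the Golden–Thompson inequality,

$$\operatorname{tr}\exp S_{t+1}\le\operatorname{tr}\big(\exp(S_t)\exp(\eta Z)\big)\le(1+4\eta\sigma)\operatorname{tr}\exp S_t=\Big(1+\frac1n\Big)\operatorname{tr}\exp S_t.$$

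It follows that $\lambda_{\max}(S_m)\le\ln(2n)+m/n\le2m/n$. Dividing by $\eta m$ gives $\frac1m\sum_tZ(W_t)\preceq8\sigma I$, which is the assertion. □

## 3 Algorithm and global linear convergence

In this section, we state the method for a general distribution of penalties, prove its convergence, and then apply Lemma 2.4.

Let $\mathcal D$ be a finitely supported distribution on pairs $(W,G)$ with $W\succ0$ and $G\succeq0$. Suppose that

$$\mathbb EW\preceq a_1Q,\qquad\mathbb EW^{-1}\preceq a_2Q^{-1},\qquad\mathbb EG\preceq a_3Q,\tag{12}$$

and set

$$K=1+a_3+\frac{a_1+\chi a_2}{\rho},\qquad p=\frac1{K+2}.\tag{13}$$

**Algorithm 1** A generalized PRSM with random penalties

> **Input** $r,\alpha$ with $\rho=r+\alpha\in(0,2]$, the distribution $\mathcal D$, and $x^0\in\mathcal R^n$. Draw $(W,G)$ from $\mathcal D$. Set $y^0=x^0$, $\lambda^0=\nabla\theta_1(x^0)$, $k=0$.
>
> **while** "not converged", **do**
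>
> (1) Compute $(x^{k+1},y^{k+1},\lambda^{k+1})$ from $(x^k,y^k,\lambda^k)$ by (4).
>
> (2) With probability $p$, restart: draw a new pair $(W,G)$ from $\mathcal D$, and reset $y^{k+1}=x^{k+1}$, $\lambda^{k+1}=\nabla\theta_1(x^{k+1})$.
>
> (3) $k=k+1$.
>
> **end while**
>
> **Output** $x^k$.

All coin tosses and draws are independent. For the analysis, write $\bar x=x-x^*$, $\bar y=y-x^*$ and $\bar\lambda=\lambda-\lambda^*$, and define

$$\begin{aligned}\Phi(x,y,\lambda)&=\|\bar x\|_G^2+\frac1\rho\|\bar\lambda-W\bar y\|_{W^{-1}}^2+2\bar\lambda^\top\bar y\\&=\|\bar x\|_G^2+\frac1\rho\Big(\|\bar y\|_W^2+\|\bar\lambda\|_{W^{-1}}^2+2(\rho-1)\bar\lambda^\top\bar y\Big).\end{aligned}\tag{14}$$

Since $|\rho-1|\le1$, we have $\Phi\ge0$. This function is the squared $H$-norm of [1]. The next lemma is the contraction inequality of that paper, with the strong convexity term retained and $\rho=2$ allowed.

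**Lemma 3.1** *One step of (4) satisfies*

$$\Phi(x^+,y^+,\lambda^+)\le\Phi(x,y,\lambda)-2\mathcal E(x^+).$$

*Proof* Let $h=x^+-y$. The step (4) is equivalent to

$$\begin{aligned}&\nabla\theta_1(x^+)=\lambda-Wh-G(x^+-x),\\&\lambda^+-Wy^+=\lambda-Wy-\rho Wh,\qquad-\lambda^+\in\partial\theta_2(y^+).\end{aligned}\tag{15}$$

The second relation gives

$$\frac1\rho\|\bar\lambda^+-W\bar y^+\|_{W^{-1}}^2=\frac1\rho\|\bar\lambda-W\bar y\|_{W^{-1}}^2-2h^\top(\bar\lambda-W\bar y)+\rho\|h\|_W^2.$$

The first relation and $\bar x^+=\bar y+h$ give

$$2\mathcal E(x^+)=2\bar\lambda^\top\bar y+2h^\top(\bar\lambda-W\bar y)-2\|h\|_W^2+\|\bar x\|_G^2-\|\bar x^+\|_G^2-\|x^+-x\|_G^2.$$

Adding these identities, we obtain

$$\Phi(x^+,y^+,\lambda^+)+2\mathcal E(x^+)=\Phi(x,y,\lambda)-(2-\rho)\|h\|_W^2-\|x^+-x\|_G^2+2(\bar\lambda^+)^\top\bar y^+.$$

The last term is nonpositive by the monotonicity of $\partial\theta_2$. □

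The decrease in Lemma 3.1 is measured by $\mathcal E$, which does not involve $W$. The same quantity bounds the expected value of $\Phi$ after a restart.

**Lemma 3.2** *If $x$ is fixed and $(W,G)$ is drawn from $\mathcal D$, then $\mathbb E\,\Phi(x,x,\nabla\theta_1(x))\le K\mathcal E(x)$.*

*Proof* Here $\bar y=\bar x$ and $\bar\lambda^\top\bar y=\mathcal E(x)$. By (12) and (14),

$$\mathbb E\,\Phi\le\Big(a_3+\frac{a_1}\rho\Big)\|\bar x\|_Q^2+\frac{a_2}\rho\|\bar\lambda\|_{Q^{-1}}^2+\Big(2-\frac2\rho\Big)\mathcal E(x).$$

Now use (6) and $2-2/\rho\le1$. □

**Theorem 3.1** *Under (2), (12) and (13), the iterates of Algorithm 1 satisfy*

$$\sum_{k=1}^\infty(1-p)^{-k}\,\mathbb E\,\mathcal E(x^k)\le K\mathcal E(x^0).\tag{16}$$

*In particular, (5) holds. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|x^k-x^*\|_Q^2\le\frac K\delta(1-p)^k\mathcal E(x^0)\qquad\text{for all }k\ge1.$$

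*Proof* Let $\Phi_k$ be the value of (14) at the beginning of iteration $k$, computed with the current pair $(W,G)$. Let $\mathbb E_k$ denote expectation conditional on the history up to that point. This history determines $x^{k+1}$. Applying Lemma 3.1 when there is no restart, and Lemma 3.2 when there is one, we get

$$\mathbb E_k\Phi_{k+1}\le(1-p)\big(\Phi_k-2\mathcal E(x^{k+1})\big)+pK\mathcal E(x^{k+1})=(1-p)\Phi_k-\mathcal E(x^{k+1}).$$

Take expectations, divide by $(1-p)^{k+1}$ and sum over $k$. Since $\Phi_k\ge0$ and $\mathbb E\Phi_0\le K\mathcal E(x^0)$, this gives (16). The last assertion follows from (6) and Markov's inequality applied to $\sum_k(1-p)^{-k}\mathcal E(x^k)$. □

We can now prove result (I).

**Theorem 3.2** *Let $Q$ be a Stieltjes matrix of order $n$, let $\chi\ge1$, and let $\rho\in(0,2]$. After a positive diagonal change of variables, there is a list of $\lceil n\ln(2n)\rceil$ tree penalties, depending only on $Q$ and $\chi$, with the following property. For every problem (1) satisfying (2) and every $x^0$, Algorithm 1 with $G=0$ and $W$ drawn uniformly from the list satisfies (5) with*

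$$K=1+\frac{16\sqrt\chi}{\rho}\big(C_0\ln(n+1)+2\big).$$

*Proof* The inverse of a Stieltjes matrix is entrywise nonnegative, so $v=Q^{-1}\mathbf 1$ is positive. The substitution $x=\operatorname{diag}(v)\tilde x$ preserves the form (1) and the value of $\mathcal E$. It replaces $Q$ by $\operatorname{diag}(v)Q\operatorname{diag}(v)$, a Stieltjes matrix with row sums $v_i>0$.

Apply Lemma 2.4 to this matrix and use the penalties $\sqrt\chi\,W_t$. Then (12) holds with $a_1=8\sigma\sqrt\chi$, $a_2=8\sigma/\sqrt\chi$ and $a_3=0$. Theorem 3.1 gives the result. □

**Remark 3.1** The list is built with $O(n\log n)$ matrix exponentials and calls to Lemma 2.2. If $\theta_1$ is quadratic with Hessian $Q$, the $x$-subproblem has the matrix $Q+W$. In the scaled variables and the notation of Lemma 2.3, this is a Schur complement of

$$\begin{pmatrix}Q+D&-D\\-D&D+L\end{pmatrix}.$$

For simple $g_i$, an iteration therefore consists of one diagonally dominant linear system, with $O(n)$ more nonzeros than $Q$, and $O(n\log^2n)$ further operations.

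## 4 Applications to image deblurring and obstacle problems

In this section, we give an explicit distribution on grids. We use the proximal term, as in [1], to reduce the $x$-subproblem to fast Fourier transforms (FFTs). We then prove the lower bound for fixed penalties.

Let the pixels form the periodic grid $\mathbb Z_N^d$, where $N\ge2$ is a power of two and $n=N^d$. Let $B$ be the forward difference gradient. Then $\Delta=B^\top B$ has the Fourier symbol $\delta(\xi)=\sum_{i=1}^d4\sin^2(\xi_i/2)$. For $s\in(0,1]$ and an integer $0\le J\le\log_2N$, set

$$Q=I+4^{sJ}\Delta^s,\qquad\Lambda=\min\Big\{J+1,\ \frac1{1-4^{-s}}+\frac1{1-4^{s-1}}\Big\},\tag{17}$$

where the second entry of the minimum is $+\infty$ for $s=1$.

For a shift $t\in\mathbb Z_N^d$, translate the dyadic cubes of side $2^j$ by $t$. Let $P_j=\sum_C|C|^{-1}\mathbf 1_C\mathbf 1_C^\top$ be the orthogonal projection that averages over these cubes, so that $P_0=I$. Define the tree penalty $M_t$ by

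$$M_t^{-1}=\sum_{j=0}^J4^{s(j-J)}P_j.$$

**Lemma 4.1** *For every $t$, we have $M_t\preceq2\Lambda Q$. If $t$ is uniformly distributed, then $\mathbb EM_t^{-1}\preceq5d\Lambda Q^{-1}$.*

*Proof* For every $z>0$,

$$\sum_{j=0}^J\min\{(4^jz)^{-s},(4^jz)^{1-s}\}\le\Lambda,\qquad\sum_{j=0}^J\min\{(4^jz)^{s},(4^jz)^{s-1}\}\le\Lambda.\tag{18}$$

Indeed, each term is at most one, and splitting a sum at $4^jz=1$ gives two geometric series with ratios $4^{-s}$ and $4^{s-1}$.

(1) The graph Laplacian of a cube of side $m\ge2$ has spectral gap $4\sin^2(\pi/(2m))\ge4/m^2$. Summing over the cubes gives $I-P_{j+1}\preceq4^j\Delta$ for $j<J$. Split $x=x'+x''$, where $x'$ contains the frequencies with $4^j\delta(\xi)\le1$. Then

$$\|(I-P_{j+1})x\|^2\le2\cdot4^j\|x'\|_\Delta^2+2\|x''\|^2.$$

In other words, $I-P_{j+1}\preceq2\min\{1,4^j\Delta\}$, with the minimum taken on each eigenvalue.

The projections $D_j=P_j-P_{j+1}$ for $j<J$ and $D_J=P_J$ are mutually orthogonal and sum to $I$. Since $M_t^{-1}\succeq\sum_j4^{s(j-J)}D_j$, we obtain

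$$M_t\preceq\sum_{j=0}^J4^{s(J-j)}D_j\preceq I+2\sum_{j=0}^{J-1}4^{s(J-j)}\min\{1,4^j\Delta\}\preceq I+2\Lambda4^{sJ}\Delta^s.$$

The last step uses the first sum in (18) with $z=\delta(\xi)$. As $\Lambda\ge1$, the first assertion follows.

(2) The matrix $\mathbb EP_j$ commutes with translations. With $m=2^j$, its symbol is

$$\prod_{i=1}^d\Big|\frac1m\sum_{k=0}^{m-1}e^{\mathrm ik\xi_i}\Big|^2\le\min\Big\{1,\frac1{m^2\max_i\sin^2(\xi_i/2)}\Big\}\le\min\Big\{1,\frac{4d}{4^j\delta(\xi)}\Big\}.$$

Let $h(\xi)$ be the symbol of $\mathbb EM_t^{-1}$. Then $h(\xi)\le\sum_j4^{s(j-J)}\le\Lambda$. For $\xi\ne0$, the second sum in (18) with $z=\delta(\xi)/(4d)$ gives

$$4^{sJ}\delta(\xi)^sh(\xi)\le(4d)^s\Lambda.$$

Adding the two bounds yields $(1+4^{sJ}\delta(\xi)^s)h(\xi)\le5d\Lambda$. □

**Theorem 4.1** *Suppose that (2) holds with $Q$ given by (17). Run Algorithm 1 with*

$$W=\sqrt{d\chi}\,M_t,\qquad G=\tau Q-W,\qquad\tau=2\Lambda\sqrt{d\chi},$$

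*where $t$ is uniform on $\mathbb Z_N^d$. Then (5) holds with*

$$K=1+(2+7/\rho)\Lambda\sqrt{d\chi}.$$

*Here $\Lambda\le\log_2(2N)$, and for fixed $s<1$ the number $\Lambda$ is bounded independently of $N$ and $J$. If $\theta_1$ is quadratic, its Hessian $H$ is a convolution, and the $g_i$ are simple, then an iteration costs $O(n\log n)$ operations.*

*Proof* Lemma 4.1 gives $0\preceq G\preceq\tau Q$. It also gives (12) with $a_1=a_3=\tau$ and $\chi a_2=5\Lambda\sqrt{d\chi}$, so Theorem 3.1 applies.

In the quadratic case, (15) reduces the $x$-subproblem to

$$(H+\tau Q)x^+=\lambda-\nabla\theta_1(0)+W(y-x)+\tau Qx,$$

which is solved by a bounded number of FFTs. By Lemma 2.1, the remaining work is $O(dn(J+1))=O(n\log n)$. □

For example, take $J=\log_2N$ and $\theta_1(x)=\frac12x^\top Qx-c^\top x$, so that $\chi=1$. Let $g_i$ be the indicator of $[l_i,u_i]$ on a subset of the grid and of $\{0\}$ elsewhere. This is a discrete obstacle problem for the identity plus the $s$th power of the Laplacian. The theorem requires no regularity of the domain, the obstacles or the contact set, and no strict complementarity.

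**Remark 4.1** If the Hessian $H$ is constant but not a convolution, take $G=(\tau+\chi)Q-H-W\succeq0$. Then the $x$-subproblem needs only a product with $H$ and an FFT solve with $Q$, and $K$ increases by $\chi$. This covers variable coefficients and space-variant blurs that satisfy (2).

We now return to (3). Let $A$ be the periodic convolution with a finitely supported kernel $a(z)\ge0$, $z\in\mathbb Z^d$, with $\sum_za(z)=1$. Let $\ell=\sum_za(z)\|z\|$ be its mean radius.

**Corollary 4.1** *Let $1\le\mu\le N$ and $H=A^\top A+\mu^2\Delta$. Multiply the objective of (3) by $m=2+\ell^2/\mu^2$, and apply Theorem 4.1 with $s=1$, $J=\lfloor\log_2\mu\rfloor$ and $\chi=4m$. Then, for all data $c$, all bounds $l\le u$ and all $x^0$,*

$$\mathbb E\|x^k-x^*\|_H^2\le K\Big(1-\frac1{K+2}\Big)^k\|x^0-x^*\|_H^2,$$

*where*

$$K\le1+3\sqrt d\,(2+7/\rho)(1+\ell/\mu)\log_2(2\mu).$$

*For fixed $d$ and $\rho$ and bounded $\ell/\mu$, the cost is $O(n\log^2n)$ operations per digit.*

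*Proof* The symbol $\hat a$ of $A$ satisfies $|\hat a|\le1$ and

$$|1-\hat a(\xi)|\le\sum_za(z)\sum_{i=1}^d|z_i|\,|1-e^{\mathrm i\xi_i}|\le\ell\sqrt{\delta(\xi)}.$$

By the Cauchy–Schwarz inequality,

$$1\le\big(|\hat a|+\ell\sqrt\delta\big)^2\le(1+\ell^2/\mu^2)\big(|\hat a|^2+\mu^2\delta\big).$$

Since $4^J\le\mu^2<4^{J+1}$, it follows that $Q\preceq I+\mu^2\Delta\preceq mH\preceq4mQ$. This is (2) for the scaled objective. Finally, $\mathcal E(x)=m\|x-x^*\|_H^2$, $\Lambda\le\log_2(2\mu)$ and $\sqrt\chi\le3(1+\ell/\mu)$. □

Clipping $x^k$ to the box gives a feasible image whose squared Euclidean error is at most $m\|x^k-x^*\|_H^2$.

It remains to show that one tree is not enough. The reduction to a generalized condition number is of the type used in [4], and the separator argument is in the spirit of support theory [14].

**Theorem 4.2** *Consider (3) with $d=2$, $N\ge32$, $A=I$, $\mu=N$ and the box $[0,1]^n$. Let $\theta_1$ be its objective, with Hessian $Q=I+N^2\Delta$. Fix $\rho\in(0,2]$, any tree penalty $W$, and any $G\succeq0$ that is a linear combination of $Q$ and $W$. Then, for $c=\frac12\mathbf 1$ or for $c=-\mathbf 1$, the iteration (4) has an orbit with*

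$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\ge1-\frac{90}{\sqrt N}.$$

*If $W$ is diagonal, the right-hand side can be replaced by $1-3/N$.*

*Proof* Let $\omega_-$ and $\omega_+$ be the smallest and largest eigenvalues of $Q^{-1}W$.

(1) We first construct an orbit with convergence factor at least $1-4\sqrt{\omega_-/\omega_+}$. Let $Wv=\omega Qv$ with $v\ne0$. Then $Gv=gQv$ for some $g\ge0$. Put $m=1+\omega+g$ and $z=1-\eta$, and look for complex solutions of the two equations in (15) with $\bar x^k=z^kv$.

Case (I) Take $c=\frac12\mathbf 1$ and $\omega=\omega_+$. Then $x^*=c$ and $\lambda^*=0$. The choice $\bar\lambda^k=0$, $\bar y^k=\omega^{-1}(1+\omega-m\eta)z^kv$ solves both equations if

$$m\eta^2-(1+\omega+\rho+\rho g)\eta+\rho=0.$$

The reciprocals of the two roots sum to at least $\omega/2$, so one root has $|\eta|\le4/\omega_+$.

Case (II) Take $c=-\mathbf 1$ and $\omega=\omega_-$. Then $x^*=0$ and $\lambda^*=\mathbf 1$. The choice $\bar y^k=0$, $\bar\lambda^k=(1+\omega-m\eta)z^kQv$ solves both equations if

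$$m\eta^2-(1+\omega+\rho\omega)\eta+\rho\omega=0.$$

The reciprocals of the two roots sum to at least $1/(2\omega)$, so one root has $|\eta|\le4\omega_-$.

The real parts of these sequences give orbits of (4) for $\theta_2=0$ in Case (I), and for $\theta_2$ the indicator of $\{0\}$ in Case (II). Lemma 3.1 then gives $\operatorname{Re}z^k\to0$, so $|z|<1$. If $v$ is small enough, $y^k$ stays in the interior of the box in Case (I), and $\lambda^k$ stays positive in Case (II). Thus the inclusion in (15) also holds for the box. Each orbit has convergence factor $|z|\ge1-|\eta|$, and

$$\min\{4/\omega_+,\,4\omega_-\}\le4\sqrt{\omega_-/\omega_+}.$$

(2) We now bound $\omega_+/\omega_-$ from below. For a set $S$ of pixels, let $v_S$ agree with $v$ on $S$ and vanish elsewhere. If $v\neq0$ and $v_S^\top Wv_{S^c}=0$, then $\|v_S\|_W\le\|v\|_W$, and hence

$$\frac{\omega_+}{\omega_-}\ge\frac{\|v_S\|_Q^2}{\|v\|_Q^2}.\tag{19}$$

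For diagonal $W$, take $v=\mathbf 1$ and let $S$ be a checkerboard. All $2N^2$ grid edges leave $S$, so (19) gives $\omega_+/\omega_-\ge2N^2$. With part (1), this proves the last assertion.

For a general tree penalty, adjoin the whole grid to the laminar family, and take a minimal member $C$ with $|C|>n/2$. Its children have size at most $n/2$, so some union $S$ of them has $n/4\le|S|\le n/2$. Every member of the family that meets both $S$ and $S^c$ contains $S$. Therefore the block $\Gamma_{S,S^c}$ of $\Gamma=W^{-1}$ has rank at most one. The same holds for

$$W_{S,S^c}=-\Gamma_{S,S}^{-1}\,\Gamma_{S,S^c}\,W_{S^c,S^c}.$$

Call a row or column of the grid *mixed* if it meets both $S$ and $S^c$. Suppose that fewer than $N/2$ rows and fewer than $N/2$ columns are mixed. Every unmixed row meets every unmixed column, so all unmixed lines lie in the same one of the two sets. The other set then has fewer than $N^2/4$ points, a contradiction. We may thus assume that at least $N/2$ rows are mixed.

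The multiples of the vectors equal to $\cos(2\pi i/N+\varphi)$ on row $i$, with $\varphi\in\mathcal R$, form a two-dimensional space. By the rank bound, some phase $\varphi$ gives a vector $v$ with $v_S^\top Wv_{S^c}=0$. At most $N/3+2$ rows have $|v|<1/2$. Hence at least $N/6-2\ge N/12$ mixed rows have $|v|\ge1/2$, and each of them contains at least two edges leaving $S$. Consequently,

$$\|v_S\|_Q^2\ge N^2\|Bv_S\|^2\ge\frac{N^3}{24},\qquad\|v\|_Q^2\le(1+4\pi^2)\frac{N^2}2\le21N^2.$$

Now (19) gives $\omega_+/\omega_-\ge N/504$. Since $4\sqrt{504}<90$, part (1) completes the proof. □

On the same problems, Theorem 4.1 gives $K=O(\log N)$ for every $c$.

## 5 Conclusions

We have shown that the generalized PRSM, with a tree penalty redrawn at random restarts, needs $O(\sqrt\chi\log n)$ iterations per digit whenever the nonsmooth term is separable and the Hessian of the smooth term is within a factor $\chi$ of a Stieltjes matrix. This recovers the logarithmic iteration count of the classical Peaceman–Rachford method without linearity or commutativity. On periodic dyadic grids, the method for box-constrained deblurring uses only FFTs and passes over a dyadic tree, and no fixed tree penalty achieves a comparable worst-case rate with the same proximal terms.

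The results are theoretical, and we report no numerical experiments. For (3), the gain appears when $\mu$ is large in pixel units, so we do not expect one at the value $\mu=0.16$ tested in [1]. Two questions remain open: whether the logarithm is necessary for $s=1$, and whether a distribution as in Lemma 2.4 can be sampled in nearly linear time on every graph.
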